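# Subgradients of Lipschitz Vector-Valued Functions and the Levi Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an order complete Banach lattice. We ask whether every Lipschitz mapping into $F$ has a subgradient in the sense of Thibault. If the order continuous functionals separate the points of $F$, this is so exactly when $F$ has the Levi property. For general $F$ that property is necessary but not sufficient. If $F$ is a KB-space, the subderivative of a Lipschitz mapping is the supremum of its subgradients. The sum rule holds for all Lipschitz mappings into $F$ exactly when the positive cone has an interior point.

## INTRODUCTION

Clarke's theory [5] of real-valued Lipschitz functions begins with three facts. The subdifferential is nonempty, its support function is the generalized directional derivative, and the subdifferential of a sum lies in the sum of the subdifferentials. Rockafellar [14, 15] found the corresponding statements for non-Lipschitz functions.

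For mappings into an order complete lattice $F$, subdifferentials were studied by Kusraev [7], Thibault [17], Papageorgiou [12] and Reiland [13], under assumptions of compactness or order boundedness on the difference quotients. When these assumptions make the directional derivative finite and continuous, the Hahn–Banach–Kantorovich theorem supplies subgradients. For mappings which are only Lipschitz in norm, Páles and Zeidan constructed a generalized Jacobian when the range is a dual space with the Radon–Nikodým property [10]. For an arbitrary range they constructed a co-Jacobian [11], whose elements amount to operators into the bidual.

The subdifferential introduced by Thibault in [18] is defined by the tangent cone to the epigraph, so it makes sense for every Lipschitz mapping into $F$. It is natural to ask whether it is then nonempty. The Hahn–Banach–Kantorovich theorem does not decide this, because the subderivative may be infinite in most directions. We have not found the question treated in the literature.

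After two lemmas on tangent cones in Section 1, we answer it in Section 2 for lattices whose order continuous functionals separate points. These include all Banach function spaces over a $\sigma$-finite measure. The criterion is the Levi property. Its sufficiency comes from a classical averaging argument. The main point is the converse, which holds for every order complete Banach lattice: without the Levi property, some Lipschitz mapping from a space $\ell^1(I)$ has no subgradient at any point. In Section 3 we show that the separation assumption cannot be removed from the criterion.

The last two sections concern the other two facts of Clarke's theory. In Section 4 we prove the support formula for all Lipschitz mappings into a KB-space, such as $L^p$ with $1\le p<\infty$. It characterizes KB-spaces among lattices with order continuous norm. In Section 5 we show that the continuity assumption in the sum rule of [18] can be omitted for Lipschitz mappings if and only if $\operatorname{int}(F_+)\ne\varnothing$.

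## 1. TANGENT CONES

Throughout, $E$ is a real normed space and $F\neq\{0\}$ is an order complete real Banach lattice. Lipschitz mappings are defined on all of $E$. This is no restriction for local statements, since one can compose with the radial retraction onto a ball. We fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$.

**1.1. DEFINITIONS** (Thibault [18]). Let $f:E\to F$ and $\bar x\in E$. We write $T(f;\bar x)$ for the Clarke tangent cone to $\operatorname{epi}f$ at $(\bar x,f(\bar x))$. A pair $(v,l)$ belongs to it if, for all sequences $(x_n,y_n)\to(\bar x,f(\bar x))$ in $\operatorname{epi}f$ and $t_n\to0^+$, there are $(v_n,l_n)\to(v,l)$ with $(x_n,y_n)+t_n(v_n,l_n)\in\operatorname{epi}f$. This cone is closed and convex. The *subderivative* and the *subdifferential* are

$$f^\uparrow(\bar x;v)=\inf\{l\mid (v,l)\in T(f;\bar x)\}\in F\cup\{\pm\infty\},$$

$$\partial f(\bar x)=\{A\in L(E,F)\mid Av\le l\ \text{ for all }(v,l)\in T(f;\bar x)\}.$$

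The cone $Q(f;\bar x)\subset T(f;\bar x)$ consists of the pairs $(v,l)$ with the following property. For each neighbourhood $L$ of $l$, one has $t^{-1}[f(x+tw)-y]\in L-F_+$ whenever $(x,y)\in\operatorname{epi}f$, $t>0$, and $(x,y,t,w)$ is close enough to $(\bar x,f(\bar x),0,v)$.

Condition $(T_1)$ means that $f^\uparrow(\bar x;\cdot)$ never equals $-\infty$. Condition $(T_2)$ means that $Q(f;\bar x)$ is dense in $T(f;\bar x)$.

We put $q_f(t,x;v)=t^{-1}[f(x+tv)-f(x)]$ and

$$\rho_f(\bar x;v,l)=\limsup_{t\downarrow0,\ x\to\bar x}\|(q_f(t,x;v)-l)^+\|.$$

**1.2. LEMMA.** *If $f$ is Lipschitz, then*

$$T(f;\bar x)=Q(f;\bar x)=\{(v,l)\mid\rho_f(\bar x;v,l)=0\}.$$

*In particular, $f$ satisfies $(T_2)$ at every point.*

*Proof.* Let $k$ be a Lipschitz constant. Let $(v,l)\in T(f;\bar x)$, $x_n\to\bar x$ and $t_n\to0^+$. The definition, with $y_n=f(x_n)$, gives $(v_n,l_n)\to(v,l)$ such that $q_f(t_n,x_n;v_n)\le l_n$. Hence

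$$\|(q_f(t_n,x_n;v)-l)^+\|\le k\|v_n-v\|+\|l_n-l\|\to0.$$

Conversely, let $\rho_f(\bar x;v,l)=0$. For $y\ge f(x)$ we have

$$t^{-1}[f(x+tw)-y]\le l+(q_f(t,x;w)-l)^+,$$

and the last term tends to zero as $(t,x,w)\to(0,\bar x,v)$. So $(v,l)\in Q(f;\bar x)$. ∎

The next lemma will be used to construct examples.

**1.3. LEMMA.** *To each bounded sequence $(S_m)$ in $L(E,F)$ one can assign a Lipschitz mapping $f:E\to F$, depending linearly on the sequence, such that*

$$T(f;0)=\{(v,l)\mid \|(S_mv-l)^+\|\to0\}.$$

*Proof.* Let $r_m=\exp(-m^2)$. Put $S(r_m)=S_m$ and $S(r)=S_1$ for $r\ge r_1$, and let $S$ be affine in $\log r$ on each $[r_{m+1},r_m]$. On $]0,r]$ the function $S$ is Lipschitz with respect to the logarithm, with a constant $\eta(r)$ which is bounded and tends to zero with $r$. Thus, for $0<s\le r$,

$$s\|S(r)-S(s)\|\le\eta(r)\,s\log(r/s)\le\eta(r)(r-s).$$

Define $f(0)=0$ and $f(x)=S(\|x\|)x$ for $x\ne0$. If $r=\max(\|x\|,\|x'\|)>0$, then

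$$\|f(x')-f(x)-S(r)(x'-x)\|\le\eta(r)\|x'-x\|.\tag{1}$$

Therefore $f$ is Lipschitz. For $v=0$ the assertion about $T(f;0)$ follows at once from Lemma 1.2, so let $v\ne0$. As $(t,x)\to(0,0)$, the quotient $q_f(t,x;v)$ differs by $o(1)$ from a convex combination of $S_mv$ and $S_{m+1}v$, where $m\to\infty$. Moreover $q_f(r_m/\|v\|,0;v)=S_mv$. Lemma 1.2 now gives both inclusions. ∎

## 2. EXISTENCE OF SUBGRADIENTS

**2.1. DEFINITIONS.** The lattice $F$ has the *Levi property* if every norm bounded upward directed subset of $F_+$ has a supremum. It has *property* $(P)$ if there is a positive projection $P$ from $F^{**}$ onto $F$. Such a projection is continuous; we do not require its norm to be one.

The following lemma uses the averaging argument of Lindenstrauss and Pełczyński (see [4, Chap. 7]).

**2.2. LEMMA.** *Let $F$ have property $(P)$, let $f:E\to F$ be $k$-Lipschitz and let $\bar x\in E$. There is $A\in L(E,F)$ with $\|A\|\le k\|P\|$ and*

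$$\|(Av-l)^+\|\le\|P\|\,\rho_f(\bar x;v,l)\qquad\text{for all }(v,l)\in E\times F.$$

*In particular, $A\in\partial f(\bar x)$.*

*Proof.* Let $\varphi(z)\in F^{**}$ be the weak* limit along $\mathcal U$ of $n[f(\bar x+z/n)-f(\bar x)]$. Then $\varphi(z+v)-\varphi(z)$ is the weak* limit of $q_f(1/n,\bar x+z/n;v)$. Take an invariant mean $\mu$ on the additive group $E$ and define $Bv\in F^{**}$ by

$$\langle Bv,y^*\rangle=\mu\big(z\mapsto\langle\varphi(z+v)-\varphi(z),y^*\rangle\big).$$

By invariance $B$ is additive. Since $\|Bv\|\le k\|v\|$, it is linear. For positive $y^*$ of norm at most one,

$$\langle Bv-l,y^*\rangle\le\rho_f(\bar x;v,l).$$

The supremum of the left side over these $y^*$ is $\|(Bv-l)^+\|$. Put $A=PB$ and note that $(Av-l)^+\le P\big((Bv-l)^+\big)$. ∎

For the converse we need to test the Levi property on disjoint families. This fact is essentially due to Abramovich and Wickstead [1]. We include a proof.

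**2.3. LEMMA.** *If $F$ lacks the Levi property, there is a disjoint family $(d_\alpha)$ in $F_+$ which has no upper bound and whose finite sums form a norm bounded set.*

*Proof.* Represent $F$ as an order dense ideal of its universal completion $C_\infty(K)$, with $K$ compact and extremally disconnected. Let $D\subset F_+$ be norm bounded, upward directed and without an upper bound. Let $g$ be its supremum in the complete lattice $C(K,[0,\infty])$.

There is $y\in C_\infty(K)\setminus F$ with $0\le y\le g$. Indeed, if $g$ is finite on a dense set, take $y=g$. Otherwise $g=\infty$ on a nonempty clopen set $V$. As $D$ is norm bounded, $V$ has no isolated point. We can therefore choose disjoint $y_n\in F_+$, supported in $V$, with $\|y_n\|=n$, and take $y=\sup_n y_n$ in $C_\infty(K)$.

Let $(U_\alpha)$ be a maximal disjoint family of nonempty clopen sets, each satisfying $y1_{U_\alpha}\le2d$ for some $d\in D$. Suppose that a nonempty clopen set $U$ misses all of them. Maximality gives $2d\le y$ on $U$ for every $d\in D$. Hence $2y\le2g\le y$ on $U$, so $y=0$ there, which contradicts maximality. Thus $\bigcup U_\alpha$ is dense.

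Put $d_\alpha=y1_{U_\alpha}\in F$. Each finite sum of these elements lies below an element of $2D$. An upper bound of the family in $F$ would dominate $y$, which is impossible. ∎

**2.4. THEOREM.** *If $F$ lacks the Levi property, there are a set $I$ and a positively homogeneous Lipschitz mapping $f:\ell^1(I)\to F$ such that $\partial f(x)=\varnothing$ for every $x$.*

The function $h$ in the proof is suggested by the Lipschitz lifting of Aharoni and Lindenstrauss [2]. Trees serve a similar purpose in module theory [16].

*Proof.* Index the family of Lemma 2.3 by the ordinals $\alpha<\kappa$, and let $M$ bound the norms of its finite sums. Choose a set $\Gamma$ of cardinality greater than that of $F$. For finitely supported $a:\Gamma\to\mathbb R$, put

$$h(a)=\sum_\gamma a(\gamma)-\|a^+\|_\infty+\|a^-\|_\infty .$$

Suppose that one coordinate of $a$ is raised by $t>0$. The increase of $\|a^+\|_\infty$ and the decrease of $\|a^-\|_\infty$ then add up to at most $t$. So $h$ is increasing, and it is $1$-Lipschitz for the $\ell^1$ norm. It vanishes when $a$ has at most one nonzero coordinate. Finally, if $G\subset\Gamma$ has three elements, then

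$$h(a+t1_G)\ge h(a)+t,\tag{2}$$

because the sum increases by $3t$ and each of the two norms changes by at most $t$.

Let $I=\Gamma^\kappa$, and let $(\delta_i)$ be the unit vectors of $\ell^1(I)$. For finitely supported $x\in\ell^1(I)$, $\alpha<\kappa$ and $s\in\Gamma^\alpha$, define

$$x_s(\gamma)=\sum\{x(i)\mid i|_\alpha=s,\ i(\alpha)=\gamma\},\qquad f_\alpha(x)=\sum_{s\in\Gamma^\alpha}h(x_s).$$

Each $f_\alpha$ is increasing and $1$-Lipschitz. If $f_\alpha(x)\ne0$, then $\alpha$ is the first coordinate at which some two points of the support of $x$ differ. Hence the sum

$$f(x)=-\sum_{\alpha<\kappa}f_\alpha(x)\,d_\alpha$$

has finitely many nonzero terms, and $\|f(x)-f(x')\|\le M\|x-x'\|$. Extend $f$ to $\ell^1(I)$ by continuity. It is positively homogeneous.

Let $i_1,i_2,i_3\in I$ agree below $\alpha$ and take three distinct values at $\alpha$. Put $v=\delta_{i_1}+\delta_{i_2}+\delta_{i_3}$. By (2) and the monotonicity of all the $f_\beta$,

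$$f(x+tv)\le f(x)-td_\alpha\qquad(x\in\ell^1(I),\ t>0).$$

Suppose now that $A\in\partial f(\bar x)$ for some $\bar x$. Lemma 1.2 gives, for every such triple,

$$A\delta_{i_1}+A\delta_{i_2}+A\delta_{i_3}\le-d_\alpha.\tag{3}$$

We claim that for every $\alpha<\kappa$ and $s\in\Gamma^\alpha$ there is $\gamma(s)\in\Gamma$ such that

$$d_\alpha\le-3A\delta_i\qquad\text{whenever } i|_\alpha=s\text{ and }i(\alpha)=\gamma(s).$$

Otherwise, choose for each $\gamma$ a point $i_\gamma$ which extends $s$, takes the value $\gamma$ at $\alpha$, and violates this inequality. By the choice of $\Gamma$, three of the vectors $A\delta_{i_\gamma}$ coincide. This contradicts (3) and proves the claim.

Define $i\in I$ by the recursion $i(\alpha)=\gamma(i|_\alpha)$. Then $-3A\delta_i$ is an upper bound of all the $d_\alpha$, a contradiction. ∎

**2.5. THEOREM.** *Assume that the order continuous functionals separate the points of $F$. The following assertions are equivalent:*

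(i) *$F$ has the Levi property;*

(ii) *every Lipschitz mapping from a normed space into $F$ has a subgradient at every point;*

(iii) *every Lipschitz mapping from a Banach space into $F$ has a subgradient at some point.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.4.

Assume (i), and write $F_n^*$ for the band of order continuous functionals. Under our two assumptions, Nakano's theorem [9, Theorem 2.4.22] says that the evaluation map $J:F\to(F_n^*)_n^*$ is a surjective lattice isomorphism. Let $R:F^{**}\to(F_n^*)^*$ be restriction, and let $\pi$ be the band projection of $(F_n^*)^*$ onto $(F_n^*)_n^*$. Then $J^{-1}\pi R$ is a positive projection onto $F$, and Lemma 2.2 gives (ii). ∎

*Remarks.* (1) For real-valued functions, $(T_1)$ is equivalent to the existence of a subgradient [14]. Here even $(T_1)$ and $(T_2)$ together do not suffice. Indeed, a positively homogeneous Lipschitz mapping satisfies both at the origin, since Lemma 1.2 gives $f^\uparrow(0;v)\ge f(v)$.

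(2) The domain in Theorem 2.4 cannot always be taken separable. The lattice of bounded, countably supported functions on an uncountable set lacks the Levi property. But a Lipschitz mapping from a separable space into it takes its values in a band isomorphic to $\ell^\infty$. It has subgradients relative to that band, and by Lemma 1.2 they are subgradients relative to the whole lattice.

## 3. A COUNTEREXAMPLE WITH THE LEVI PROPERTY

We show that the separation assumption in Theorem 2.5 is needed. A lattice norm is *Fatou* if $0\le u_\lambda\uparrow u$ implies $\|u_\lambda\|\uparrow\|u\|$.

**3.1. THEOREM.** *There are an order complete Banach lattice $F$, with the Levi property and a Fatou norm, and a Lipschitz mapping $f:\ell^1\to F$ such that $\partial f(0)=\varnothing$.*

We shall construct systems of inequalities which have solutions of small norm on every compact set, while every global solution has large norm. The induction is modelled on the lower bound for on-line assignment of Azar, Naor and Rom [3]. The next lemma is in the spirit of the graph $G_0$ of Kechris, Solecki and Todorcevic [6].

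Let $\Delta$ be the Cantor set. A *Cantor sum* is a nonempty topological sum of at most countably many copies of $\Delta$. Its nonempty compact open subsets are homeomorphic to $\Delta$.

Suppose that a Cantor sum $Z_{pq}=Z_{qp}$ is given for each pair of distinct $p,q\in\{0,\dots,n\}$, and let $Z$ be the sum of these spaces. An *orientation* of an open set $N\subset Z$ is a locally constant function $\chi$ on $N$ which takes its values in $\{p,q\}$ on $N\cap Z_{pq}$.

**3.2. LEMMA.** *There are indices $p_m\in\{0,\dots,n\}$, $m\in\mathbb N$, and homeomorphisms $\varphi_{mq}$ of $\Delta$ onto open subsets of $Z_{p_mq}$, $q\neq p_m$, with the following properties.*

(i) *Given $p$ and nonempty open sets $W_q\subset Z_{pq}$, $q\ne p$, there is $m$ with $p_m=p$ and $\varphi_{mq}(\Delta)\subset W_q$ for all $q\ne p$.*

(ii) *For every $M$ there is an orientation $\chi$ of $Z$ such that, for each $m\le M$ and $\omega\in\Delta$, at most one $q$ satisfies $\chi(\varphi_{mq}(\omega))=p_m$.*

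*Proof.* Call an orientation as in (ii) *$M$-good*. Enumerate as $(p_m,(W_{mq})_q)$ the data in (i) whose sets belong to a fixed countable base. We construct the $\varphi_{mq}$ with ranges in $W_{mq}$, which ensures (i). Along with them we construct local homeomorphisms $\theta_M:Z\to Z$ satisfying:

$(H_M)$ Every orientation of a compact open set on which $\theta_M$ is injective extends to an $M$-good orientation of $Z$.

Applied to the empty set, this gives (ii). We start with $\theta_0=\mathrm{id}$.

Suppose that $\theta_M$ is given. The sets $\theta_M(W_{M+1,q})$ are nonempty and open, hence infinite. So there are nonempty compact open sets $V_q\subset W_{M+1,q}$ on which $\theta_M$ is injective and whose images are pairwise disjoint. Choose homeomorphisms $\varphi_q=\varphi_{M+1,q}$ of $\Delta$ onto $V_q$, and fix one index $q_0\ne p_{M+1}$. Let $\tau:Z\to Z$ send each $\theta_M\varphi_q(\omega)$ to $\theta_M\varphi_{q_0}(\omega)$ and fix all other points. Then $\theta_{M+1}=\tau\theta_M$ is a local homeomorphism.

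Let $\chi$ be an orientation of a compact open set $N$ on which $\theta_{M+1}$ is injective. The sets

$$V_q'=V_q\setminus\theta_M^{-1}(\theta_M(N))$$

are compact, open and disjoint from $N$, and $\theta_M$ is injective on $N\cup\bigcup_qV_q'$. Put $\chi=q$ on $V_q'$, and extend $\chi$ to $Z$ by $(H_M)$. Since $\tau$ is injective on $\theta_M(N)$, for each $\omega$ there is at most one $q$ with $\varphi_q(\omega)\notin V_q'$. Thus the extension is $(M+1)$-good. ∎

For a Cantor sum $X$, let $B(X)$ be the space of bounded Borel functions modulo meagre sets, with the essential supremum norm. It is an order complete Banach lattice. The supremum of a bounded upward directed subset is the pointwise limit of an increasing sequence of its members. Inequalities between such functions are understood outside a meagre set. Composition with a continuous open map is well defined on these classes, because the preimage of a meagre set is meagre.

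A *system* consists of:

- two Cantor sums $X$ and $Y$, and a finite set $J$;
- a locally constant map $\sigma$ from $X$ to the nonempty subsets of $J$;
- a positive linear map $\Phi:B(X)\to B(Y)$ which preserves suprema of bounded increasing sequences.

A family $(u_j)_{j\in J}$ in $B(X)_+$ *covers* an open set $K\subset X$ if $\sum_{j\in\sigma(x)}u_j(x)\ge1$ on $K$. The system has *type* $(\varepsilon,c)$ if the following two conditions hold.

(a) For all compact open sets $K\subset X$ and $L\subset Y$, some family covering $K$ satisfies, for every $j$,
$$u_j\le1,\qquad \Phi u_j\le1+\varepsilon\ \text{ on }Y,\qquad \Phi u_j\le\varepsilon\ \text{ on }L.$$

(b) For every family covering $X$, some $\Phi u_j$ is at least $c$ on a nonempty open set.

**3.3. LEMMA.** *If there is a system of type $(\varepsilon,c)$, then for each $n\in\mathbb N$ there is one of type $(\varepsilon+1/n,\ c+1/4)$.*

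*Proof.* Take disjoint copies $(X_p,Y_p,J_p,\sigma_p,\Phi_p)$, $0\le p\le n$, of the given system. For each unordered pair put

$$Z_{pq}=(Y_p\times J_p)\times(Y_q\times J_q).$$

Denote the coordinates of $z\in Z_{pq}$ by $y_p(z),j_p(z),y_q(z),j_q(z)$, and apply Lemma 3.2.

Let $X$ be the sum of $Z$ and the $X_p$. Let $J=\bigcup J_p$ and $Y=\mathbb N\times\Delta$. Put $\sigma=\sigma_p$ on $X_p$, and $\sigma(z)=\{j_p(z),j_q(z)\}$ on $Z_{pq}$. Writing $p=p_m$ and $z_q=\varphi_{mq}(\omega)$, define

$$\Phi u(m,\omega)=\frac1n\sum_{q\ne p}\Big[u(z_q)+\Phi_p(u|_{X_p})\big(y_p(z_q)\big)\Big].\tag{4}$$

The maps $\varphi_{mq}$ and $y_p$ are continuous and open, so this defines a system.

To prove (a), choose $M$ with $L\subset\{1,\dots,M\}\times\Delta$. Enlarge $K$ so that it contains all the $\varphi_{mq}(\Delta)$ with $m\le M$. Apply (a) in the $p$th copy to the compact open sets

$$K\cap X_p\qquad\text{and}\qquad\bigcup_{q\ne p}y_p(K\cap Z_{pq}).$$

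This gives functions $u_j$ on $X_p$, for $j\in J_p$. Let $\chi$ be an $M$-good orientation. Extend $u_j$ by the value $1$ at the points $z\in K\cap Z$ with $\chi(z)=p$ and $j_p(z)=j$, and by $0$ at the remaining points of $X\setminus X_p$. The resulting family covers $K$.

Fix $j\in J_p$ and consider (4) for $u=u_j$.

- If $p_m\ne p$, only the term $u_j(z_p)$ can be nonzero. Hence $\Phi u_j(m,\cdot)\le1/n$.
- If $p_m=p$, each bracket is at most $1+\varepsilon$. Indeed, its second term is at most $\varepsilon$ when $z_q\in K$, and its first term vanishes when $z_q\notin K$.
- If $p_m=p$ and $m\le M$, all the $z_q$ lie in $K$ and at most one $u_j(z_q)$ is nonzero. Hence $\Phi u_j(m,\cdot)\le\varepsilon+1/n$.

This proves (a).

To prove (b), let $(u_j)$ cover $X$. Each copy gives an index $i_p\in J_p$ and a nonempty open set $U_p\subset Y_p$ on which $\Phi_p(u_{i_p}|_{X_p})\ge c$. On the open set $(U_p\times\{i_p\})\times(U_q\times\{i_q\})$ we have $u_{i_p}+u_{i_q}\ge1$. By the Baire property, one of these two functions is at least $1/2$ on a nonempty open subset $W_{pq}$ of that set. Assign the pair $\{p,q\}$ to the corresponding index.

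There are $n(n+1)/2$ pairs, so some $p$ receives at least $n/2$ of them. Apply Lemma 3.2(i) to this $p$ and the sets $W_{pq}$. For the resulting $m$, formula (4) gives $\Phi u_{i_p}\ge c+1/4$ on $\{m\}\times\Delta$. ∎

*Proof of Theorem 3.1.* The system with $X=Y=\Delta$, one index, and $\Phi=0$ has type $(0,0)$. Applying Lemma 3.3 with $n=2,4,8,\dots$, we obtain for each $k\in\mathbb N$ a system $(X^k,Y^k,J^k,\sigma^k,\Phi^k)$ of type $(1,k)$. Let $F_k$ be $B(X^k)$ with the equivalent lattice norm

$$\|u\|=\max\big(\|u\|_\infty,\ \|\Phi^k|u|\|_\infty\big).$$

It has the Levi property. Its norm is Fatou, because directed suprema are attained along sequences and $\Phi^k$ preserves these. The $\ell^\infty$-sum $F$ of the $F_k$ is order complete and inherits both properties.

Take the $J^k$ disjoint and identify $\ell^1$ with $\ell^1(\bigcup_kJ^k)$. Let $(K_m^k)_m$ be an increasing sequence of compact open sets with union $X^k$. By (a), there is a family $(u_{jm})_{j\in J^k}$ which covers $K_m^k$ and has norms at most $2$. Define $S_m\delta_j=-u_{jm}\in F_k\subset F$ for $j\in J^k$, and let $f$ be given by Lemma 1.3.

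Suppose that $A\in\partial f(0)$. Let $K\subset X^k$ be a compact open set on which $\sigma^k$ has a constant value $G$, and put $v=\sum_{j\in G}\delta_j$. Then $S_mv\le-1_K$ for large $m$, so $Av\le-1_K$. Countably many such sets $K$ exhaust $X^k$. Hence the absolute values of the $F_k$-components of the $A\delta_j$, $j\in J^k$, form a family covering $X^k$. By (b), $\|A\|\ge k$. This is impossible for all $k$. ∎

*Remark.* For a general $F$, the existence of subgradients for all Lipschitz mappings is therefore implied by $(P)$ and is strictly stronger than the Levi property. We do not know whether it is equivalent to $(P)$ without the separation assumption of Theorem 2.5.

## 4. THE SUPPORT FORMULA

A *KB-space* is a Banach lattice in which norm bounded increasing sequences converge. Equivalently, it is a band in its bidual, or it has no sublattice isomorphic to $c_0$. It has property $(P)$ and an order continuous norm. When the norm is order continuous, order intervals are weakly compact and order bounded disjoint sequences tend to zero. For these facts see [9, Sect. 2.4].

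**4.1. LEMMA.** *Let $F$ have property $(P)$ and let $f:E\to F$ be Lipschitz. Let $v\in E$, $x_n\to\bar x$ and $t_n\to0^+$. There is a bounded sequence $(A_n)$ in $L(E,F)$ such that $A_nv=q_f(t_n,x_n;v)$ and*

$$\|(A_nw-l)^+\|\to0\qquad\text{for every }(w,l)\in T(f;\bar x).$$

*Proof.* Put $q_n=q_f(t_n,x_n;v)$ and

$$g_n(z)=\int_0^1f(x_n+z+\theta t_nv)\,d\theta .$$

A Lipschitz constant of $f$ is also one of $g_n$. The difference quotients of $g_n$ are averages of those of $f$. Thus, by Lemma 1.2 and the convexity of $y\mapsto\|(y-l)^+\|$, we have $\rho_{g_n}(0;w,l)\to0$ for every $(w,l)\in T(f;\bar x)$.

A change of variable gives

$$q_{g_n}(s,z;v)=\int_0^1q_f(t_n,x_n+z+\theta sv;v)\,d\theta,$$

which tends to $q_n$ as $(s,z)\to(0,0)$. Since $q_{g_n}(s,z;-v)=-q_{g_n}(s,z-sv;v)$, we obtain

$$\rho_{g_n}(0;v,q_n)=\rho_{g_n}(0;-v,-q_n)=0.$$

It remains to apply Lemma 2.2 to each $g_n$ at the origin. ∎

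**4.2. THEOREM.** *Let $F$ be a KB-space and let $f:E\to F$ be Lipschitz. For all $\bar x,v\in E$,*

$$f^\uparrow(\bar x;v)=\sup\{Av\mid A\in\partial f(\bar x)\},\tag{5}$$

*where a set without an upper bound has supremum $+\infty$. Moreover,*

$$T(f;\bar x)=\{(v,l)\mid Av\le l\ \text{ for all }A\in\partial f(\bar x)\}.$$

*Proof.* By Lemma 2.2, $\partial f(\bar x)\ne\varnothing$. Suppose that the right side of (5) is an element $u$ of $F$. Both assertions will follow if we prove that $(v,u)\in T(f;\bar x)$.

Let $C$ be the projection of $T(f;\bar x)$ on $E$, which is a convex cone. We first show that $v\in\operatorname{cl}C$. Otherwise there is $x^*\in E^*$ with $x^*\le0$ on $C$ and $x^*(v)=1$. If $A\in\partial f(\bar x)$ and $y\ge0$, then $A+x^*(\cdot)y$ is again a subgradient. Hence $y\le u-Av$ for all $y\ge0$, which is absurd.

Assume that $(v,u)\notin T(f;\bar x)$. By Lemma 1.2 there are $\varepsilon>0$, $x_n\to\bar x$ and $t_n\to0^+$ such that the vectors

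$$q_n=q_f(t_n,x_n;v),\qquad y_n=(q_n-u)^+$$

satisfy $\|y_n\|\ge3\varepsilon$. Let $k$ be a Lipschitz constant of $f$. Choose $(w_0,l_0)\in T(f;\bar x)$ with $k\|w_0-v\|\le\varepsilon$, and put $e=(l_0-u)^+$. We have $(y_n-e)^+\le(q_n-l_0)^+$, and the right side has norm at most $2\varepsilon$ for large $n$. Therefore $z_n=y_n\wedge e$ has norm at least $\varepsilon$ for large $n$.

Let $z\in[0,e]$ be the weak limit of $(z_n)$ along $\mathcal U$. We claim that $z\ne0$. Since the norm is order continuous, there is a positive functional $y^*$ which is strictly positive on $[0,e]\setminus\{0\}$ [8, Proposition 1.b.15]. If $z=0$, some subsequence satisfies $\sum_r y^*(z_{n_r})<\infty$. The vectors $\sup_{r\ge R}z_{n_r}$ then decrease to an element annihilated by $y^*$, hence to zero. So $\|z_{n_r}\|\to0$, a contradiction.

Take $(A_n)$ from Lemma 4.1, and let $\pi_n$ be the projection onto the band generated by $y_n$. For an arbitrary $A\in\partial f(\bar x)$, put

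$$S_n=\pi_nA_n+(\mathrm{Id}-\pi_n)A,\qquad Sw=P\big(\text{weak}^*\text{-}\lim_{\mathcal U}S_nw\big).$$

The sequence $(S_n)$ is bounded, so $S\in L(E,F)$. For $(w,l)\in T(f;\bar x)$ we have $S_nw\le l+(A_nw-l)^+$, whence $Sw\le l$. Thus $S\in\partial f(\bar x)$. Since $Av\le u$,

$$S_nv-u=y_n+(\mathrm{Id}-\pi_n)(Av-u)\ge z_n+Av-u.$$

Consequently $u\ge Sv\ge z+Av$. The vector $z$ does not depend on $A$. Taking the supremum over $A$ gives $u\ge z+u$, contrary to $z>0$. ∎

**4.3. COROLLARY.** *If the norm of $F$ is order continuous, the following assertions are equivalent:*

(i) *$F$ is a KB-space;*

(ii) *formula (5) holds for all Lipschitz mappings into $F$, and their subdifferentials are nonempty;*

(iii) *every Lipschitz mapping from $\mathbb R$ into $F$ has a subgradient at some point.*

*Proof.* Only the implication from (iii) to (i) remains. If $F$ is not a KB-space, it contains a disjoint positive sequence $(d_n)$ equivalent to the unit basis of $c_0$. Choose open intervals $I_n$, with lengths tending to zero, such that every real number lies in infinitely many of them. The mapping

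$$f(x)=-\sum_n\operatorname{length}\big(I_n\cap\,]-\infty,x]\big)\,d_n$$

is Lipschitz. By Lemma 1.2, $(1,-d_n)\in T(f;\bar x)$ whenever $\bar x\in I_n$. A subgradient $A$ at $\bar x$ would give $d_n\le-A(1)$ for infinitely many $n$. This is impossible, since an order bounded disjoint sequence tends to zero. ∎

*Remarks.* (1) Nonemptiness may be omitted from (ii), with the convention $\sup\varnothing=-\infty$. Indeed, a lattice with order continuous norm which is not a KB-space lacks the Levi property. The mapping of Theorem 2.4 then violates (5) at the origin, where it satisfies $(T_1)$.

(2) A finite supremum in (5) need not be attained. Let $E=\mathbb R^2$ and $F=\ell^2$, with unit vectors $e_m$. Apply Lemma 1.3 to a sequence in which each operator $v\mapsto(v_1/m-v_2)e_m$ occurs infinitely often. Then $(v,l)\in T(f;0)$ if and only if $l_m\ge(v_1/m-v_2)^+$ for all $m$. So $f^\uparrow(0;(1,0))=(1/m)_m$. If a subgradient $A$ attained this value, the direction $(m,1)$ would give $(A(0,1))_m\le-1$ for every $m$.

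(3) Property $(P)$ does not suffice for (5). Let $F$ be the dual lattice $\ell^1(\ell^\infty)$, with norm $\sum_m\sup_n|l_{mn}|$ and unit vectors $e_{mn}$. Apply Lemma 1.3 to the operators $v\mapsto(v_1/m-v_2)e_{mn}$, each listed once. If $((1,0),l)\in T(f;0)$, then $\liminf_nl_{mn}\ge1/m$ for all $m$, which is impossible. Thus $f^\uparrow(0;(1,0))=+\infty$.

For $\varepsilon>0$, however, $((1,\varepsilon),l)\in T(f;0)$ when $l$ is the indicator of the rows $m<1/\varepsilon$ with any one entry set to zero. Hence every subgradient satisfies $A(1,\varepsilon)\le0$, and so $A(1,0)\le0$.

## 5. SUMS OF LIPSCHITZ MAPPINGS

For Lipschitz mappings $f$ and $g$, Lemma 1.2 and [18, Proposition 3.9] give

$$\partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x)\tag{6}$$

under two assumptions: both mappings satisfy $(T_1)$ at $\bar x$, and one of the two subderivatives is continuous at a point where both are finite. We determine when these assumptions can be omitted.

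**5.1. LEMMA.** *Suppose that some sequence tending to zero in $F$ is not order bounded. Then (6) fails at the origin for two Lipschitz mappings $f,g:\mathbb R^2\to F$ which satisfy $(T_1)$ there.*

*Proof.* Taking absolute values, we get $y_m\ge0$ which tend to zero and have no upper bound. As $F$ is infinite dimensional, it is the direct sum of two nonzero bands. After projecting onto one of them, we may assume that some $w>0$ is disjoint from all the $y_m$.

Choose positive numbers $b_m\to\infty$ with $b_m\|y_m\|\to0$, and put

$$R_m^\pm v=(v_1\pm b_mv_2)y_m.$$

Let $(m_r)$ take every value in $\mathbb N$ infinitely often. Let $f$ and $g$ be the mappings assigned by Lemma 1.3 to the sequences

$$(R_{m_1}^-,0,R_{m_2}^-,0,\dots)\qquad\text{and}\qquad(0,R_{m_1}^+,0,R_{m_2}^+,\dots).$$

Since the assignment is linear,

$$\begin{aligned}
T(f;0)&=\{(v,l)\mid l\ge0\text{ and }l\ge R_m^-v\text{ for all }m\},\\
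T(g;0)&=\{(v,l)\mid l\ge0\text{ and }l\ge R_m^+v\text{ for all }m\},\\
T(f+g;0)&=\{(v,l)\mid l\ge(v_1+b_m|v_2|)y_m\text{ for all }m\}.
\end{aligned}$$

In particular, $f$ and $g$ satisfy $(T_1)$. Because $(y_m)$ has no upper bound, every pair in the third cone has $v_2=0$ and $v_1\le0$. Letting $m\to\infty$ also gives $l\ge0$. Hence $Av=v_1w$ defines an element of $\partial(f+g)(0)$.

Let $\pi$ be the projection onto the band generated by $w$, and let $\varepsilon>0$. Only finitely many of the vectors $(R_m^-(1,\varepsilon))^+$ are nonzero. Their supremum $l$ satisfies $\pi l=0$ and $((1,\varepsilon),l)\in T(f;0)$. So every $A_1\in\partial f(0)$ satisfies $\pi A_1(1,\varepsilon)\le0$, and in the limit $\pi A_1(1,0)\le0$. The directions $(1,-\varepsilon)$ give in the same way $\pi A_2(1,0)\le0$ for every $A_2\in\partial g(0)$. Since $\pi A(1,0)=w>0$, we have $A\ne A_1+A_2$. ∎

*Remark.* These two mappings are even strictly compactly lipschitzian at the origin in the sense of [18, Definition 2.3]. This follows from (1), on taking for $K(v)$ the closed convex hull of the vectors $R_m^\pm v$, which tend to zero.

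**5.2. THEOREM.** *Inclusion (6) holds for all Banach spaces $E$, all Lipschitz mappings $f,g:E\to F$ and all $\bar x\in E$ if and only if $\operatorname{int}(F_+)\ne\varnothing$. If the interior is empty, (6) fails for a pair satisfying $(T_1)$ and $(T_2)$ at $\bar x$.*

*Proof.* If $\operatorname{int}(F_+)\ne\varnothing$, the unit ball of $F$ lies in an interval $[-e,e]$. For a $k$-Lipschitz mapping $f$, Lemma 1.2 then gives

$$-k\|v\|e\le f^\uparrow(\bar x;v)\le k\|v\|e.$$

The same holds for $g$. Both subderivatives are finite and continuous at zero, so the result of [18] recalled above applies.

Conversely, assume (6) for all Lipschitz pairs satisfying $(T_1)$ at $\bar x$; condition $(T_2)$ is automatic. Then $F$ has the Levi property. Otherwise, take $f$ from Theorem 2.4, $g=-f$ and $\bar x=0$. Both mappings satisfy $(T_1)$ by positive homogeneity, but the left side of (6) contains zero and the right side is empty.

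By Lemma 5.1, every sequence tending to zero in $F$ is order bounded. Let $B_+$ be the positive part of the unit ball, and let $D$ be the set of suprema of its nonempty finite subsets. The set $D$ is norm bounded. Otherwise there would be finite sets $G_n\subset B_+$ with $\|\sup G_n\|\ge n^2$. Listing the sets $n^{-1}G_n$ one after another would give a sequence which tends to zero and has no upper bound.

As $D$ is upward directed, the Levi property gives it a supremum $e$. The unit ball then lies in $[-e,e]$, and so $e\in\operatorname{int}(F_+)$. ∎
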